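# An elementary proof of a nonconvex separation property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jofré and Rivera proved a separation property at boundary points of the image of a product of closed sets under a locally Lipschitz mapping between finite dimensional spaces. We give a short proof of their theorem, in full generality, from the definition of the subgradient set. It uses no exact penalization, no sum, chain or product rule for subgradient sets, no normal cone or coderivative, and no earlier separation theorem. It also gives the best lower bound for the norm of the separating vector in terms of a local Lipschitz constant of the mapping.

**Key words.** Nonconvex separation – Subgradient set – Distance function – Metric approximation

---

## 1. Introduction

If a sum of points $\bar z_j$ of closed convex sets $Z_j\subseteq\mathbb R^\ell$ lies on the boundary of $\sum_j Z_j$, then the sets have a common nonzero normal at these points. This form of the Hahn-Banach theorem produces multipliers in optimization and supporting prices in economics. Its nonconvex versions begin with the work of Mordukhovich and Kruger on the extremal principle ([8], [11], [12]) and with an unpublished result of Cornet and Rockafellar reported in [7]. For Banach spaces see Borwein and Jofré ([1]) and Li, Ng and Zheng ([9]). Recent versions are in [4] and [5].

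Jofré and Rivera ([7], Theorem 1) replaced the sum by any locally Lipschitz mapping $f$, and the normal cones by the subgradient sets of the distance functions. They showed that if $f(\bar z)$ is a boundary point of $f(Z_1\times\dots\times Z_n)$, where the $Z_j$ are closed and $\bar z_j\in Z_j$, then

$$0\in\partial(p^tf)(\bar z)+\prod_{j=1}^n\partial d_{Z_j}(\bar z_j)$$

for some $p\neq0$ whose norm is bounded below. Their proof rests on exact penalization and on the calculus of subgradient sets, above all the sum rule for two nonsmooth functions. The theorem also follows from the extremal principle together with three formulas for normal cones.

The purpose of this note is to prove it with none of these tools. We give the mapping and the sets separate variables $x$ and $z$. For a point $u$ outside the image, we minimize the Euclidean length of the residual

$$(f(x)-u,\;x-z)$$

plus a localizing term. The residual never vanishes, and its limiting direction $(p,q)$ is the pair we want: varying $z_j$ gives $q_j\in\partial d_{Z_j}(\bar z_j)$, and varying $x$ gives $-q\in\partial(p^tf)(\bar z)$. A sum of nonsmooth functions never has to be split.

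The individual devices are classical. Minimizing a Euclidean residual is the idea of Mordukhovich's method of metric approximations ([11], [12]), and his proof of the finite dimensional extremal principle ([13], Theorem 2.8) is the closest earlier argument that we know. The exterior points and the quadratic localizing term are used as in [7]. For smooth problems, penalty proofs in the same spirit were given by McShane ([10]) and by Brinkhuis and Protassov ([2]). Our contribution is to arrange these devices so that they yield the theorem directly.

Section 2 contains the definitions and three elementary facts, all proved. Section 3 proves the theorem and determines the best constant. Section 4 compares the argument with the earlier ones.

## 2. Preliminaries

All norms, including those on product spaces, are Euclidean. We write $bd\,C$ for the boundary of a set $C$ and $d_C$ for its distance function. For a vector $p$ and a mapping $f$, $p^tf$ is the function $\langle p,f(\cdot)\rangle$.

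We use the notions of [7] and [14], and need them only for continuous functions $g:\mathbb R^N\to\mathbb R$. A vector $w$ is a *regular subgradient* of $g$ at $a$, written $w\in\partial^-g(a)$, if

$$\langle w,h\rangle\le\liminf_{h'\to h,\ t\to0^+}\frac{g(a+th')-g(a)}{t}\qquad\text{for all }h\in\mathbb R^N.$$

The *subgradient set* $\partial g(a)$ consists of all limits of vectors $w_k\in\partial^-g(a_k)$ with $a_k\to a$. Taking $h=w$ and passing to the limit shows that if $g$ is $K$-Lipschitz near $a$, then every element of $\partial g(a)$ has norm at most $K$.

The following facts are standard. For (b) and (c), compare [14], Example 8.53 and Proposition 10.46.

**Proposition 1.** *Let $g:\mathbb R^N\to\mathbb R$ be continuous and let $C\subseteq\mathbb R^N$.*

(a) *If $\varphi$ is differentiable at $a$ and $g+\varphi$ has a local minimum at $a$, then $-\nabla\varphi(a)\in\partial^-g(a)$.*

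(b) *Let $z$ be a point of $C$ nearest to $x$. If $v$ is a positive multiple of $x-z$ and $\|v\|\le1$, then $v\in\partial^-d_C(z)$.*

(c) *Let $\epsilon>0$ and suppose that $g(x)-g(a)\ge\langle v,x-a\rangle-\epsilon\|x-a\|$ for all $x$ near $a$. Then there are $b$ and $w\in\partial^-g(b)$ with $\|b-a\|\le\epsilon$ and $\|w-v\|\le2\epsilon$.*

*Proof.* (a) Near $a$, the difference quotients of $g$ are at least those of $-\varphi$.

(b) If $x=z$, apply (a) with $\varphi=0$. Otherwise, for every $y$,

$$d_C(y)+\|v\|\,\|x-y\|\ \ge\ \|v\|\big(d_C(y)+\|x-y\|\big)\ \ge\ \|v\|\,d_C(x),$$

with equality at $y=z$. Apply (a) with $\varphi(y)=\|v\|\,\|x-y\|$, whose gradient at $z$ is $-v$.

(c) Take a closed ball with center $a$ and radius $r\in(0,\epsilon]$ on which the hypothesis holds, and put $m=2\epsilon/r$. Let $b$ minimize $g(x)-\langle v,x\rangle+m\|x-a\|^2$ on this ball. Comparison with $a$ gives $m\|b-a\|^2\le\epsilon\|b-a\|$, so $\|b-a\|\le\epsilon/m=r/2$. Thus $b$ is interior to the ball, and (a) gives $w:=v-2m(b-a)\in\partial^-g(b)$, with $\|w-v\|\le2\epsilon$. $\square$

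## 3. The nonconvex separation property

The next result is Theorem 1 of [7], with an explicit constant.

**Theorem 1.** *Let $Z_1,\dots,Z_n\subseteq\mathbb R^\ell$ be nonempty and closed, let $Z=\prod_jZ_j$, and let $f:\mathbb R^{n\ell}\to\mathbb R^\ell$ be locally Lipschitz. Suppose that $\bar z=(\bar z_1,\dots,\bar z_n)\in Z$ and $f(\bar z)\in bd\,f(Z)$. Let $L$ be a Lipschitz constant of $f$ on an open neighborhood $U$ of $\bar z$. Then there is $p\in\mathbb R^\ell$ such that*

$$0\in\partial(p^tf)(\bar z)+\prod_{j=1}^n\partial d_{Z_j}(\bar z_j)\tag{1}$$

*and $c\le\|p\|\le1$, where $c=(1+L^2)^{-1/2}>0$.*

*Proof.* Choose $u_k\notin f(Z)$ with $u_k\to f(\bar z)$, and consider

$$F_k(x,z)=\big\|(f(x)-u_k,\;x-z)\big\|+\|x-\bar z\|^2,\qquad(x,z)\in\mathbb R^{n\ell}\times Z.$$

This function is continuous and at least $\|x-z\|+\|x-\bar z\|^2$, so it has a minimizer $(x^k,z^k)$. Since $F_k(\bar z,\bar z)\to0$, the same bound gives $x^k\to\bar z$ and $z^k\to\bar z$.

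As $u_k\notin f(Z)$, we cannot have both $f(x^k)=u_k$ and $x^k=z^k$. Hence we may define the unit vector

$$(p^k,q^k)=\frac{(f(x^k)-u_k,\;x^k-z^k)}{\|(f(x^k)-u_k,\;x^k-z^k)\|}.$$

Passing to a subsequence, we assume that $(p^k,q^k)\to(p,q)$, where $q=(q_1,\dots,q_n)$ and $\|p\|^2+\|q\|^2=1$.

*Varying $z_j$.* With the other variables fixed, $F_k$ is a strictly increasing function of $\|x^k_j-z_j\|$. So $z_j^k$ is a point of $Z_j$ nearest to $x_j^k$, and Proposition 1 (b) gives $q_j^k\in\partial^-d_{Z_j}(z_j^k)$. In the limit,

$$q_j\in\partial d_{Z_j}(\bar z_j),\qquad j=1,\dots,n.\tag{2}$$

*Varying $x$.* Given $\epsilon>0$, fix $k$ so large that $x^k\in U$ and

$$L\|p^k-p\|+\|q^k-q\|+2\|x^k-\bar z\|<\epsilon.\tag{3}$$

The norm is differentiable at $(f(x^k)-u_k,\,x^k-z^k)$ with gradient $(p^k,q^k)$, and $\|f(x)-f(x^k)\|\le L\|x-x^k\|$ on $U$. Therefore, as $x\to x^k$,

$$0\le F_k(x,z^k)-F_k(x^k,z^k)=\langle p^k,f(x)-f(x^k)\rangle+\langle q^k+2(x^k-\bar z),\,x-x^k\rangle+o(\|x-x^k\|).$$

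By the strict inequality (3), it follows that for all $x$ near $x^k$,

$$p^tf(x)-p^tf(x^k)\ge\langle-q,\,x-x^k\rangle-\epsilon\|x-x^k\|.$$

By Proposition 1 (c), $p^tf$ has a regular subgradient within $2\epsilon$ of $-q$ at a point within $2\epsilon$ of $\bar z$. Since $\epsilon$ is arbitrary,

$$-q\in\partial(p^tf)(\bar z).\tag{4}$$

Together, (2) and (4) give (1). Finally, $p^tf$ is $L\|p\|$-Lipschitz on $U$, so (4) implies $\|q\|\le L\|p\|$. Hence $\|p\|^2\le1\le(1+L^2)\|p\|^2$. $\square$

*Remark 1.* For a given mapping $f$, the constant $c$ depends only on $\bar z$, as required in [7]. It does not depend on the sets, and one value serves all points of $U$ that satisfy the hypothesis.

A rescaling gives the best constant, and also the usual statement for sums of sets.

**Corollary 1.** (a) *Under the hypotheses of Theorem 1, (1) holds for some $p$ with $\|p\|=1/\max\{1,L\}$.*

(b) *If $Z_1,\dots,Z_n\subseteq\mathbb R^\ell$ are closed, $\bar z_j\in Z_j$ and $\sum_j\bar z_j\in bd[\sum_jZ_j]$, then $\bigcap_j\partial d_{Z_j}(\bar z_j)$ contains a unit vector.*

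*Proof.* Keep the notation of the last proof, and let $s>0$ satisfy $s\|q_j\|\le1$ for all $j$. By Proposition 1 (b),

$$\frac{sq_j^k}{\max\{1,s\|q_j^k\|\}}\in\partial^-d_{Z_j}(z_j^k),$$

and so $sq_j\in\partial d_{Z_j}(\bar z_j)$. Also $-sq\in\partial((sp)^tf)(\bar z)$ by (4). Thus (1) holds for $sp$.

(a) Since $\|q\|\le L\|p\|$, we may take $s=1/(\|p\|\max\{1,L\})$.

(b) For $f(z)=\sum_jz_j$, (4) says that $q_j=-p$ for all $j$. Take $s=1/\|p\|$. $\square$

*Remark 2.* Let $n=\ell=1$, $Z_1=\{0\}$ and $f(x)=Lx$. Then (1) reads $0\in Lp+[-1,1]$, which together with $|p|\le1$ forces $|p|\le1/\max\{1,L\}$. So the constant in Corollary 1 (a) cannot be improved, and no constant independent of $f$ is possible.

## 4. Relation with the earlier proofs

The proof above, including Section 2, uses only compactness, the triangle inequality and the derivative of the Euclidean norm. We list what the other arguments known to us require.

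(a) *The original proof.* In [7] the function $\|f(z)-u_k\|+\|z-\bar z\|^2$ is minimized over $Z$, and the constraint is removed by Clarke's exact penalization ([3], Proposition 2.4.3). The sum rule for subgradient sets ([6]) separates the objective from the penalty, and is used again to replace the approximate multipliers by their limit. The proof also needs a chain rule, a product formula for the distance function, and the closed graph property of the subgradient set. The sum rule alone is usually proved by a penalization and limit argument comparable to our proof of Theorem 1.

(b) *Through the extremal principle.* The graph of $f$ misses $Z\times\{u_k\}$, so the extremal principle applies to this graph and $Z\times\{f(\bar z)\}$. This route looks short because the separation itself is quoted, and the proof of that principle already contains a minimization and a passage to the limit like ours. Its conclusion concerns normals to the graph and to $Z$. To reach (1) one must then establish three further results (see [13], [14]):

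- the scalarization formula $D^*f(\bar z)(p)=\partial(p^tf)(\bar z)$ for the coderivative;
- the product formula for normal cones;
- the description of $\partial d_{Z_j}(\bar z_j)$ as the set of normals of length at most one.

Our residual is measured in the values of $f$, so no normal to the graph appears. Its Euclidean normalization puts each $q_j^k$ in the unit ball from the start. Of these three conversions, only the few lines of Proposition 1 (b) and (c) remain.

(c) *Through other general principles.* Mordukhovich's coderivative criterion for openness ([13], [14]) can be applied to the restriction of $f$ to $Z$. Besides the criterion, this needs a sum rule for coderivatives and the same three conversions. The generalized separation theorems in [4] and [5] cover infinite dimensional spaces, which our compactness argument does not. They rest on Ekeland's variational principle and on subdifferential sum rules, and their conclusions would again have to be converted from normal cones.
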